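\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\d{\delta}
\def\dk{\Delta(K)}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Cav}{Cav}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{On a Short Proof of the Monotonicity of the Markovian Persuasion Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\footnotesize Consider Markovian persuasion with finitely many states, bounded payoffs, and at least as many signals as states. Shaiderman (2025, \cite{Sh}) proved that, at any invariant prior, the $\d$-discounted value is non-increasing in $\d$. We deduce this from the classical recursive formula in a few lines, by taking the concave envelope of the difference of two value functions and evaluating one inequality at the prior. For irreducible and aperiodic chains, we also show that the values converge uniformly at rate $O(1-\d)$. This removes the logarithmic factor from Shaiderman's bound, and the order cannot be improved in general. The same proofs apply to Renault's Markov chain games with incomplete information on one side.}

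\vskip .2cm
\noindent{\footnotesize \textbf{Keywords:} Markovian persuasion, Markov chain games, discounted values, concave envelope, rate of convergence}

\noindent{\footnotesize \textbf{MSC Subject Classification:} 91A25, 91A27, 91A28}
\end{abstract}

\section{Introduction}

\textbf{The Markovian persuasion game.}
In the persuasion model of Kamenica and Gentzkow \cite{KG}, a sender commits to a rule for disclosing a state, and a receiver acts on what he learns. Ely \cite{Ely}, Renault, Solan, and Vieille \cite{RSV}, and Lehrer and Shaiderman \cite{MP,MPwSR} let the state follow a finite Markov chain and repeat the interaction at every stage. A signal then affects the receiver's later beliefs as well as his current one. The best normalized payoff of a sender with discount factor $\d$ and prior $q$ is denoted $v_\d(q)$.

\medskip\noindent\textbf{The main results.}
The main theorem of Shaiderman \cite{Sh} says that $\d\mapsto v_\d(\pi)$ is non-increasing whenever $\pi$ is an invariant distribution of the chain. We give a short proof of this statement, with no added assumption (Theorem \ref{T1}).

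For ergodic (irreducible and aperiodic) chains, \cite{Sh} also bounds the distance from $v_\d$ to its limit by $O\big((1-\d)\log\frac1{1-\d}\big)$, and asks whether the bound is tight. We obtain the bound $O(1-\d)$ for such chains (Theorem \ref{T2}), and an example attains this order. The proof needs neither the convergence theorem of \cite{MP} nor the increasing trajectories of \cite{MPwSR}, both of which are used in \cite{Sh}.

\medskip\noindent\textbf{The concave envelope technique.}
We know of two earlier routes to the monotonicity. The proof in \cite{Sh} starts from the recursive formula and builds a stochastic game in which chance and an adversary erase the receiver's memory. It then constructs a strategy for each side and estimates their long-run payoffs with concentration inequalities. The shorter route is Sorin's argument for the Aumann--Maschler model (Proposition 3.11 in \cite{Sorin}). We rely on its account in Appendix B of \cite{Sh}, where it is also applied to stationary chains. It writes the more patient evaluation of a payoff stream as an infinite convex combination of the less patient evaluations of its tails, and then bounds each tail by the value.

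Our proof is the usual comparison of the fixed points of two discounted operators, with one change: the difference of the fixed points is measured by its concave envelope instead of its supremum. The envelope satisfies a one-step inequality, and at an invariant prior this inequality gives the theorem at once. Beyond the recursive formula, no strategies, tails, series identity, or limits are involved.

\medskip\noindent\textbf{Connection to zero-sum repeated games with incomplete information.}
Both results of \cite{Sh} are extended there to the Markov chain games of Renault \cite{Renault}, which generalize the model of Aumann and Maschler \cite{AM}. Our proofs cover these games without change (Theorem \ref{T3}), and make no use of communication between the players.

\medskip\noindent\textbf{Additional related literature.}
The recursive formula and the concavity of the value are classical \cite{AM,Renault,Ely,RSV}; we include their proofs. Comparing discounted values through their operators goes back at least to Blackwell \cite{Blackwell}, and is developed for repeated games by Rosenberg and Sorin \cite{RS} and Sorin and Vigeral \cite{SV}. The idea of bounding the oscillation of a discounted value by concavity and positivity of the transitions comes from partially observed Markov decision problems; see Platzman \cite{Platzman} and Hsu, Chuang, and Arapostathis \cite{HCA}. Shaiderman and Solan \cite{SS} prove a related monotonicity, in the horizon, for a prediction problem.

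\medskip\noindent\textbf{Organization of the paper.}
The model is in Section \ref{S:model} and the statements are in Section \ref{S:results}. Section \ref{S:tools} contains two standard tools. Theorems \ref{T1}, \ref{T2}, and \ref{T3} are proved in Sections \ref{S:T1}, \ref{S:T2}, and \ref{S:T3}. The Appendix applies the same technique to the increasing trajectories of \cite{MPwSR}.

\section{The Markovian Persuasion Model}\label{S:model}

\subsection{States, Signals, and Beliefs}

The state $(X_n)_{n\ge1}$ is a Markov chain on $K=\{1,\dots,k\}$ with prior $q\in\dk$ and transition matrix $M$. Signals belong to a finite set $S$ with $|S|\ge k$. The sender commits to a policy $\sigma=(\sigma_n)_{n\geq 1}$, where $\sigma_n:(K\times S)^{n-1}\times K\to\Delta(S)$ gives the law of the signal $s_n$ as a function of $X_1,s_1,\dots,X_n$. The receiver sees only the signals. His posterior $p_n\in\dk$ is the conditional law of $X_n$ given $s_1,\dots,s_n$.

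\subsection{The Sender's Problem}

At posterior $p$ the receiver's action gives the sender an expected payoff $u(p)$. We allow any function $u:\dk\to[0,L]$ with $L<\infty$. This includes the non-negative upper semi-continuous functions considered in \cite{Sh}. For $\d\in[0,1)$, the \emph{discounted value} is
\[
v_\d(q):=\sup_\sigma\, E_{q,\sigma}\Big[(1-\d)\sum_{n\ge1}\d^{n-1}u(p_n)\Big].
\]

\section{Main Results}\label{S:results}

\subsection{Monotonicity at an Invariant Prior}

The following is Theorem 1 of \cite{Sh}. The matrix $M$ is arbitrary, and $\pi$ need not have full support.

\begin{theorem}\label{T1}
In a Markovian persuasion game, if $\pi\in\dk$ satisfies $\pi M=\pi$, then $v_\rho(\pi)\le v_\d(\pi)$ for all $0\le\d<\rho<1$.
\end{theorem}

\subsection{A Linear Rate of Convergence}

If $M$ is ergodic, there are $m\ge1$ and $\eps\in(0,1)$ such that
\begin{equation}\label{doeblin}
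\text{every entry of $M^m$ is at least $\eps$.}
\end{equation}

\begin{theorem}\label{T2}
In a Markovian persuasion game with $M$ ergodic and $m,\eps$ as in \eqref{doeblin}, there is a number $v_\infty\in[0,L]$ such that
\[
\sup_{q\in\dk}|v_\d(q)-v_\infty|\le\frac{mL}{\eps}\,(1-\d),\qquad\forall\d\in[0,1).
\]
\end{theorem}

This implies Theorem 3 of \cite{Sh}. To see that the order $1-\d$ is attained, let all rows of $M$ equal a distribution $\pi$ with full support, and let $u$ be affine and non-constant, as may happen when the receiver has one action. Every policy yields $(1-\d)u(q)+\d u(\pi)$, so $v_\d(q)-v_\infty=(1-\d)(u(q)-u(\pi))$.

\subsection{Application to Markov Chain Games}

A \emph{Markov chain game} is given by the chain $(X_n)_{n\geq1}$, finite action sets $I$ and $J$, and payoff matrices $G^\ell:I\times J\to[0,L]$, $\ell\in K$. At stage $n$, Player 1 alone observes $X_n$. The players then simultaneously choose $i_n\in I$ and $j_n\in J$, and both actions are made public. Player 1 maximizes, and Player 2 minimizes, the expectation of $(1-\d)\sum_{n\ge1}\d^{n-1}G^{X_n}(i_n,j_n)$. By the minimax theorem, this game has a value $V_\d(q)$ and both players have optimal behavioral strategies.

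\begin{theorem}\label{T3}
In a Markov chain game, the following hold.
\begin{itemize}
\item[1.] If $\pi\in\dk$ satisfies $\pi M=\pi$, then $V_\rho(\pi)\le V_\d(\pi)$ for all $0\le\d<\rho<1$.
\item[2.] If $M$ is ergodic and $m,\eps$ are as in \eqref{doeblin}, there is $V_\infty\in[0,L]$ such that $\sup_q|V_\d(q)-V_\infty|\le(mL/\eps)(1-\d)$ for all $\d\in[0,1)$.
\end{itemize}
\end{theorem}

This implies Theorem 5 of \cite{Sh}. The example above, with $1\times1$ matrices, shows that the order is optimal here too.

\section{The Toolbox}\label{S:tools}

All functions below are bounded real functions on $\dk$, and inequalities between them are pointwise. We write $\Cav f$ for the smallest concave function above $f$, and $f\circ M$ for the function $q\mapsto f(qM)$, which is concave when $f$ is. Put
\[
w_\d:=\frac{v_\d}{1-\d},\qquad Tf:=\Cav(u+f\circ M).
\]

\subsection{The Recursive Formula}

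A \emph{split} of $q$ is a finite family of weights $\alpha_s\ge0$ and beliefs $\xi_s\in\dk$ with $\sum_s\alpha_s\xi_s=q$. The weights automatically sum to one. A lottery $x=(x^\ell)_{\ell\in K}\in\Delta(S)^K$ induces the split of $q$ given by
\begin{equation}\label{split}
\alpha_s=\sum_{\ell\in K}q^\ell x^\ell(s),\qquad \alpha_s\xi_s^\ell=q^\ell x^\ell(s).
\end{equation}
Every split indexed by $S$ arises in this way: take $x^\ell(s)=\alpha_s\xi_s^\ell/q^\ell$ whenever $q^\ell>0$. Indices with $\alpha_s=0$ are ignored.

\begin{lemma}\label{L:rec}
For every $\d\in[0,1)$, the function $w_\d$ is concave and $w_\d=T(\d w_\d)$.
\end{lemma}

\begin{proof}
Fix the first lottery and the split \eqref{split}. Given $s_1=s$, the first payoff is $u(\xi_s)$, and $(X_n)_{n\ge2}$ is a Markov chain with prior $\xi_sM$. By starting afresh, the sender can obtain from stage 2 on a discounted sum arbitrarily close to $w_\d(\xi_sM)$. She cannot obtain more. Indeed, average out $X_1$ by drawing each $s_n$, $n\ge2$, from its conditional law given $s_1=s$ and $X_2,s_2,\dots,X_n$. This defines a policy for the prior $\xi_sM$ and, by the Markov property, preserves the conditional law of $(X_n,s_n)_{n\ge2}$. Hence $w_\d(q)$ is the supremum of $\sum_s\alpha_sf(\xi_s)$ over the splits of $q$ indexed by $S$, where $f=u+\d w_\d\circ M$.

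The same supremum over all splits is $\Cav f(q)$, since it is concave in $q$, lies above $f$, and lies below every concave function above $f$. The two suprema agree because $|S|\ge k$. Indeed, for fixed beliefs $\xi_s$, the linear form $\alpha\mapsto\sum_s\alpha_sf(\xi_s)$ is maximized on the polytope $\{\alpha\ge0:\sum_s\alpha_s\xi_s=q\}$ at a vertex, and a vertex has at most $k$ nonzero coordinates.
\end{proof}

\subsection{Comparison up to a Concave Function}

\begin{lemma}\label{L:comp}
If $F$ is concave and $f\le g+F$, then $Tf\le Tg+F\circ M$.
\end{lemma}

\begin{proof}
The function $Tg+F\circ M$ is concave and lies above $u+f\circ M$.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{S:T1}

Fix $0\le\d<\rho<1$, and consider the concave functions
\[
H:=\Cav(w_\rho-w_\d),\qquad F:=\rho H+(\rho-\d)w_\d .
\]
Since $w_\rho\le w_\d+H$, we have $\rho w_\rho\le\d w_\d+F$. Applying $T$ gives $w_\rho\le w_\d+F\circ M$, by Lemmas \ref{L:rec} and \ref{L:comp}. So $F\circ M$ is a concave function above $w_\rho-w_\d$, and therefore
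\[
H\le F\circ M .
\]
At $\pi=\pi M$ this reads $(1-\rho)H(\pi)\le(\rho-\d)w_\d(\pi)$. Hence
\[
v_\rho(\pi)\le(1-\rho)\big(w_\d(\pi)+H(\pi)\big)\le(1-\d)w_\d(\pi)=v_\d(\pi).\tag*{$\square$}
\]

\section{Proof of Theorem \ref{T2}}\label{S:T2}

We show that the intervals $R_\d:=[\inf v_\d,\sup v_\d]\subseteq[0,L]$ are nested and short.

\begin{lemma}\label{L:nested}
If $0\le\d<\rho<1$, then $R_\rho\subseteq R_\d$.
\end{lemma}

\begin{proof}
This is the argument of Section \ref{S:T1} with constants in place of $H$ and $F$. Let
\[
h:=\sup(w_\rho-w_\d),\qquad c:=\rho h+(\rho-\d)\sup w_\d .
\]
Then $\rho w_\rho\le\d w_\d+c$, so $w_\rho\le w_\d+c$ by Lemmas \ref{L:rec} and \ref{L:comp}. Thus $h\le c$, that is, $(1-\rho)h\le(\rho-\d)\sup w_\d$. It follows that $v_\rho\le(1-\rho)(\sup w_\d+h)\le\sup v_\d$. If both suprema in the definitions of $h$ and $c$ are replaced by infima, all the inequalities reverse (use Lemma \ref{L:comp} with $F=-c$), and we get $v_\rho\ge\inf v_\d$.
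\end{proof}

Write $\osc f:=\sup f-\inf f$.

\begin{lemma}\label{L:osc}
Under \eqref{doeblin}, $\osc w_\d\le mL/\eps$ for every $\d\in[0,1)$.
\end{lemma}

\begin{proof}
Let $w=w_\d$. Since $0\le u\le L$ and $w\circ M$ is concave, Lemma \ref{L:rec} gives
\begin{equation}\label{sandwich}
\d\, w\circ M\le w\le L+\d\, w\circ M,
\end{equation}
a variant of Lemma 1 in \cite{Sh}. Iterating, $0\le w-\d^m\,w\circ M^m\le mL$, so
\[
\osc w\le mL+\osc(w\circ M^m).
\]
Take any $p,q\in\dk$. Each coordinate of $qM^m$ is at least $\eps$, so $qM^m=\eps p+(1-\eps)z$ for some $z\in\dk$. By concavity, $w(qM^m)\ge\eps w(p)+(1-\eps)\inf w$. As $p$ is arbitrary, $w\circ M^m$ takes its values between $\eps\sup w+(1-\eps)\inf w$ and $\sup w$. Hence $\osc(w\circ M^m)\le(1-\eps)\osc w$, and so $\eps\osc w\le mL$.
\end{proof}

By Lemma \ref{L:nested}, the compact intervals $R_\d$ have a common point $v_\infty$. Both $v_\d(q)$ and $v_\infty$ lie in $R_\d$, whose length is at most $(1-\d)mL/\eps$ by Lemma \ref{L:osc}. This proves Theorem \ref{T2}.\qed

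\section{Proof of Theorem \ref{T3}}\label{S:T3}

Sections \ref{S:T1} and \ref{S:T2} use the model only through Lemma \ref{L:rec}, Lemma \ref{L:comp}, and \eqref{sandwich}. It suffices to check these three facts for $w_\d:=V_\d/(1-\d)$ and the operator
\[
Tf(q):=\sup_{x\in\Delta(I)^K}\Big\{r(q,x)+\sum_{i\in I}\alpha_if(\xi_iM)\Big\},\qquad
r(q,x):=\min_{j\in J}\sum_{\ell,i}q^\ell x^\ell(i)G^\ell(i,j).
\]
Here $(\alpha_i,\xi_i)$ is the split \eqref{split} with $I$ in place of $S$. All three facts are standard.

\medskip\noindent\emph{Lemma \ref{L:rec}.} Player 1 observes $X_1$, so her best-reply payoff against a fixed strategy of Player 2 is affine in $q$. Thus $w_\d$ is an infimum of affine functions, and is concave.

If Player 1 opens with the lottery $x$, then, given $(i_1,j_1)=(i,j)$, the state $X_2$ has law $\xi_iM$. By continuing optimally for that prior, she guarantees the discounted sum $r(q,x)+\d\sum_i\alpha_iw_\d(\xi_iM)$. Conversely, fix any strategy of hers that opens with $x$, and let Player 2 open with an action attaining $r(q,x)$. After $i_1=i$, average $X_1$ out of her continuation strategy as in Lemma \ref{L:rec}. The averaging does not depend on Player 2's strategy, because he never observes $X_1$. The result is a strategy for the prior $\xi_iM$, and his best reply holds it to at most $w_\d(\xi_iM)$. Hence $w_\d=T(\d w_\d)$.

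\medskip\noindent\emph{Lemma \ref{L:comp}.} For concave $F$, Jensen's inequality gives $\sum_i\alpha_iF(\xi_iM)\le F(qM)$ for every $x$. So $f\le g+F$ implies $Tf\le Tg+F\circ M$.

\medskip\noindent\emph{Inequality \eqref{sandwich}.} For the lower bound, take $x^\ell$ independent of $\ell$ and use $r\ge0$. For the upper bound, use $r\le L$ and Jensen's inequality for $w_\d$.\qed

\appendix
\section*{Appendix: The Increasing Trajectories}

Nothing above depends on this appendix. It shows that reversing the difference in Section \ref{S:T1} recovers a theorem of Lehrer and Shaiderman \cite{MPwSR}, quoted for irreducible $M$ as Theorems 2 and 4 in \cite{Sh}.

\begin{proposition}
Let $\xi_1,\dots,\xi_k\in\dk$ be affinely independent, and suppose that their convex hull $C$ contains $qM$ for every $q\in\dk$. Let $\pi=\sum_i\gamma_i\xi_i$ be an invariant distribution, with convex weights $\gamma_i$. Then $\sum_i\gamma_iv_\d(\xi_i)$ is non-decreasing in $\d\in[0,1)$, and the same holds for $V_\d$.
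\end{proposition}

\begin{proof}
Let $A_\d$ be the affine function that agrees with $w_\d$ at $\xi_1,\dots,\xi_k$. By concavity, $A_\d\le w_\d$ on $C$. For $\d<\rho$, put $H:=\Cav(w_\d-w_\rho)$ and $F:=\rho H-(\rho-\d)A_\d$. Then $F$ is concave and $\d w_\d\le\rho w_\rho+F$ on $C$. In both models, the proof of Lemma \ref{L:comp} uses its hypothesis only at points of the form $qM$, and these lie in $C$. So $H\le F\circ M$ as before, and $(1-\rho)H(\pi)\le-(\rho-\d)A_\d(\pi)$. On the other hand, $H(\pi)\ge\sum_i\gamma_iH(\xi_i)\ge A_\d(\pi)-A_\rho(\pi)$. Together these give $(1-\d)A_\d(\pi)\le(1-\rho)A_\rho(\pi)$, which is the claim.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AM} R.~J. Aumann and M. Maschler (1995). \emph{Repeated Games with Incomplete Information}. MIT Press.

\bibitem{Blackwell} D. Blackwell (1965). Discounted dynamic programming. \emph{Annals of Mathematical Statistics} 36, 226--235.

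\bibitem{Ely} J.~C. Ely (2017). Beeps. \emph{American Economic Review} 107, 31--53.

\bibitem{HCA} S.-P. Hsu, D.-M. Chuang, and A. Arapostathis (2006). On the existence of stationary optimal policies for partially observed MDPs under the long-run average cost criterion. \emph{Systems \& Control Letters} 55, 165--173.

\bibitem{KG} E. Kamenica and M. Gentzkow (2011). Bayesian persuasion. \emph{American Economic Review} 101, 2590--2615.

\bibitem{MP} E. Lehrer and D. Shaiderman (2021). Markovian persuasion. Working paper.

\bibitem{MPwSR} E. Lehrer and D. Shaiderman (2025). Markovian persuasion with stochastic revelations. \emph{Games and Economic Behavior}.

\bibitem{Platzman} L.~K. Platzman (1980). Optimal infinite-horizon undiscounted control of finite probabilistic systems. \emph{SIAM Journal on Control and Optimization} 18, 362--380.

\bibitem{Renault} J. Renault (2006). The value of Markov chain games with lack of information on one side. \emph{Mathematics of Operations Research} 31, 490--512.

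\bibitem{RSV} J. Renault, E. Solan, and N. Vieille (2017). Optimal dynamic information provision. \emph{Games and Economic Behavior} 104, 329--349.

\bibitem{RS} D. Rosenberg and S. Sorin (2001). An operator approach to zero-sum repeated games. \emph{Israel Journal of Mathematics} 121, 221--246.

\bibitem{Sh} D. Shaiderman (2025). On the monotonicity and rate of convergence of the Markovian persuasion value. arXiv:2512.06794.

\bibitem{SS} D. Shaiderman and E. Solan (2026). Value of information in dynamic decision making. arXiv:2608.29273.

\bibitem{Sorin} S. Sorin (2002). \emph{A First Course on Zero-Sum Repeated Games}. Springer.

\bibitem{SV} S. Sorin and G. Vigeral (2013). Existence of the limit value of two person zero-sum discounted repeated games via comparison theorems. \emph{Journal of Optimization Theory and Applications} 157, 564--576.

\end{thebibliography}

\end{document}
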